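# Non-Starvation Threshold of the Saturated Aloha Network without Decoupling

Claude

*Autonomous unpublished manuscript*

***Abstract*—A saturated slotted Aloha network with exponential backoff is said to starve when the service time of a packet has infinite second moment. Using a decoupling approximation, Liew, Zhang and Chen predicted that starvation begins at an explicit number of nodes $N_s^*$. This paper determines how far that prediction can be improved in the real network. We consider steady-state operation with memoryless backoff, unlimited backoff stages, backoff factor $r>1$, and initial transmission probability $1/r_0<1/r$. We prove that the real network starves at every size $N\ge N_s^*$, and that $N_s^*$ overstates the threshold by an amount bounded in terms of $r$ alone. For $r\ge2$, our closed-form conditions decide starvation for all network sizes but at most one, however large $r_0$ is. The same precision holds for every higher moment of the service time. We also show that, for fixed $r$, decoupling gives the throughput of every non-starved $N$-node network to within $O(1/N)$. No tuning of $r_0>r$ lets a non-starved network exceed throughput $e^{-1}+O(1/N)$.**

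## 1. Introduction

Exponential backoff lets the nodes of an Aloha network adapt to contention without knowing how many they are. A packet is first transmitted with probability $1/r_0$ per slot, and every collision divides this probability by $r$. A node that collides repeatedly may therefore fall silent for a very long time.

Liew, Zhang and Chen [1] made this effect quantitative. They call a network *non-starved* if the service time $X$ of a packet has $E[X^2]<\infty$. For a saturated network of $N$ nodes, they obtained the non-starvation condition

$$N<N_s^*=1+\frac{G}{-\ln\left(1-\frac{r}{(r+1)r_0}\right)},\qquad G=\ln\frac{r^2}{r^2-1}. \tag{1}$$

Condition (1) is derived in a "proxy system", where all transmissions collide with the same probability. Starvation, however, is caused by long runs of collisions, and in the real system each collision makes the competitors back off too. One might hope that the real system supports more nodes than (1) allows. One might also fear that correlated collisions make it support far fewer.

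This paper shows that neither happens. For the saturated real system with $r_0>r>1$, we make two contributions:

1. We locate the starvation threshold, and the threshold for every higher moment of $X$, up to a number of nodes that does not depend on $r_0$.
2. We show that, for fixed $r$, the proxy system gives the throughput of every non-starved network up to $O(1/N)$.

For contribution 1, let $\delta_r=7/4$ if $r\ge2$ and $\delta_r=7/2$ if $1<r<2$, and define

$$N_-=1+\Big(1+\frac1r\Big)G\,(r_0-r-\delta_r),\qquad N_+=1+\Big(1+\frac1r\Big)G\,\Big(r_0-r+\frac12\Big). \tag{2}$$

We prove that the network is non-starved if $N<N_-$ and starved if $N\ge N_+$. For $r\ge2$, these two numbers differ by less than one. Moreover, $N_+<N_s^*$ always, so (1) can never be relaxed. For example, at $(r_0,r)=(1000,2)$, condition (1) admits 432 nodes. The real network starves with 432 nodes and does not starve with 430.

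For contribution 2, the only assumption linking $r_0$ to $N$ is non-starvation itself. We also prove that non-starved throughput is at most $e^{-1}+O(1/N)$, even if both $r_0$ and $r$ are tuned to $N$.

The main difficulty is to bound from above the probability that the real channel is busy. We do so with a potential function that weights the backoff window of each node by a power of its rank. Up to controlled errors, its drift is concave in the empirical distribution of backoff stages, provided that the power is at most one. This range of powers corresponds exactly to collision probabilities up to the starvation boundary $1/r^2$ of [1].

**Related Work**

The decoupling approximation is used in [2], [3] and much subsequent work. Delay moments and power-law tails are derived under approximations of this kind in [1], [4], [5].

Decoupling in steady state has been justified as $N\to\infty$ in two settings. Ref. [6] treats $r=2$ with $N/r_0<\ln2$, and [7] treats finitely many stages with $N/r_0\le1$. These are limit theorems, and they do not locate a threshold at finite $N$. Also, the starvation boundary lies near $N/r_0=(1+1/r)G$. This ratio is $0.43$ for $r=2$, but it is $1.30$ for the factor $r=1.3757$ recommended in [1], and it is unbounded as $r\to1$. General $O(1/N)$ steady-state estimates such as [8] assume stability of the mean-field equation. We need no such assumption.

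For the real system, Barletta and Borgonovo [9] showed that a steady state exists exactly when $r_0>r$, for $N\ge2$. Barletta, Borgonovo and Filippini [10] studied the heavy tail of $X$ and related the existence of its moments to $N$. Using refined Markovian models, they report throughput as high as $0.4303$, with infinite variance of $X$ for large $N$.

The closest work to ours is by Combes, Mathieu and Bonald [11]. They give criteria for positive recurrence in terms of the stationary busy probabilities of smaller networks. Our Observation 2 extends these criteria to higher moments. Their explicit condition uses the bound $1-(1-1/r_0)^n$ on the busy probability of $n$ nodes. Applied to starvation, that bound misses the threshold by a factor tending to $1+1/r$ as $r_0$ grows. To our knowledge, no earlier result locates the threshold with an error independent of $r_0$.

Two of our tools are borrowed. Backoff windows are used as a potential function by Håstad, Leighton and Rogoff [12]. Joint convexity of Bregman distances is studied in [13].

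Section 2 gives the model and two exact balance equations. Section 3 carries out a global, a local and a coupling analysis of the real system. Section 4 derives the starvation threshold, Section 5 treats throughput, and Section 6 concludes.

## 2. System Model and Saturation Analysis

### 2.1 System Model

**Real System**

Every node always has a packet. Node $i$ has a backoff stage $B_i\ge0$ and a window $W_i=w_{B_i}$, where $w_k=r_0r^k$. Given the stages, the nodes transmit independently in each slot, node $i$ with probability $q_i=1/W_i$. A lone transmitter succeeds and returns to stage 0. If several nodes transmit, each of them moves up one stage.

The vector of stages is an aperiodic Markov chain, irreducible when there are at least two nodes. We assume $r_0>r>1$ throughout, so that it has a unique stationary law [9]. (Section 3.2 also yields a proof of this.) Expectations refer to that law. The service time $X$ is the number of slots between consecutive successes of a node, for a typical packet in steady state.

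We will compare networks of different sizes $n$ having the same $r_0$ and $r$. Given the state of the $n$-node network, let

$$I=\prod_j(1-q_j),\qquad c_i=1-\prod_{j\ne i}(1-q_j),\qquad s_i=q_i(1-c_i).$$

These are the probabilities that the slot is idle, that some node other than $i$ transmits, and that $i$ succeeds. They satisfy

$$c_i=1-I-s_i,\qquad Iq_i=s_i(1-q_i). \tag{3}$$

The busy probability, the throughput, and the scaled success and collision rates of a node are

$$\beta_n=1-E[I],\qquad S_n=nE[s_1],\qquad \sigma=r_0E[s_1],\qquad \gamma=r_0E[q_1c_1].$$

**Proxy System**

For $0\le p<1/r$, define

$$g(p)=-\ln(1-p),\qquad m(p)=\frac{1-rp}{1-p},\qquad f(p)=\frac{g(p)}{m(p)},\qquad \eta(p)=(1-p)g(p).$$

The function $m$ decreases from 1 to 0, and $f$ increases from 0 to $\infty$. Note that $f(r^{-2})=(1+1/r)G$.

A node facing a constant collision probability $p$ transmits at rate $m(p)/r_0$. The fixed-point equation of [1] is therefore $g(p)=(N-1)\,g(m(p)/r_0)$, and setting $p=r^{-2}$ gives (1). Its large-network form is $f(p)=N/r_0$, with throughput $\eta(p)$. We use the proxy system only for comparison.

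**Notation**

Put

$$K=r_0-r,\qquad x=r_0-1,\qquad v=\frac{r_0}{x}=1+\frac1x,\qquad \ell=g(1/r_0)=\ln v,\qquad \rho=1-\frac1r .$$

Thus $0<K<x$. The midpoint and trapezoid rules for $\int_0^y dt/(1-t)$ give

$$\frac{y}{1-y/2}\le g(y)\le\frac y2\Big(1+\frac1{1-y}\Big). \tag{4}$$

In particular,

$$\frac1{x\ell}\le1+\frac1{2x},\qquad r_0\ell\le1+\frac1{2x}. \tag{5}$$

### 2.2 Saturation Throughput Analysis

Suppose that a function of the stationary chain has integrable increments. Then its mean increment is zero, even if the function itself is not integrable. To see this, truncate the function at $\pm L$, which does not enlarge its increments. Then let $L\to\infty$ using dominated convergence.

Given the state, the mean absolute increments of $W_i$ and $B_i$ are bounded, so this fact applies to both. By (3), the drift of $W_i$ is

$$q_ic_i(r-1)W_i-s_i(W_i-r_0)=rc_i-1+r_0s_i=r(1-I)-1+Ks_i .$$

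The drift of $B_i$ is $q_ic_i-s_iB_i$. Hence

$$KS_n=n(1-r\beta_n),\qquad \sigma=\frac{r_0}{K}(1-r\beta_n), \tag{6}$$

$$r_0E[s_1B_1]=\gamma. \tag{7}$$

Since $S_n>0$, (6) shows that $\beta_n<1/r$.

## 3. Service-Time Analysis

The global analysis bounds $\beta_n$ from below. The local analysis relates the moments of $X$ to the numbers $\beta_n$. The coupling analysis, which is the main step, bounds $\beta_n$ from above.

### 3.1 Global Analysis

We have $q/(1-q)=e^{g(q)}-1$, which is convex in $g(q)$. For $0\le q\le1/r_0$, it follows that $q/(1-q)\le g(q)/(x\ell)$. Since $\sum_i g(q_i)=\ln(1/I)$, (3) gives $\sum_is_i\le I\ln(1/I)/(x\ell)$. By Jensen's inequality,

$$S_n\le\frac{\eta(\beta_n)}{x\ell}. \tag{8}$$

By (5), $K/(x\ell)<K+1/2$. Substituting (8) into (6) now yields the following.

**Observation 1:** For every $n\ge1$, $\ n<(K+\tfrac12)f(\beta_n)$.

We record one more inequality for later use. Convexity of $g$ gives $g(q_i)\le r_0q_i\ell$, and $r_0E[q_i]=\sigma+\gamma$. Therefore

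$$g(\beta_n)=-\ln E[I]\le E[-\ln I]\le \ell\,n(\sigma+\gamma). \tag{9}$$

### 3.2 Local Analysis

A node at a high stage is silent for so long that the others settle into the steady state of a smaller network. This idea is used for recurrence in [11], and the proof of (ii) below follows the argument there.

**Observation 2:** Let $\alpha>1$. In the $N$-node network:

(i) if $\beta_n<r^{-\alpha}$ for all $1\le n<N$, then $E[X^\alpha]<\infty$;

(ii) if $N\ge2$ and $\beta_{N-1}>r^{-\alpha}$, then $E[X^\alpha]=\infty$.

*Proof.* Tag node 1. Let $y$ be the state of the other nodes, and write $c(y)=c_1$. While node 1 is silent, $y$ evolves by the transition kernel $P$ of the $(N-1)$-node network.

Let $\Pi_k$ be the probability that a typical packet reaches stage $k$. If it does, it stays there for a geometric time with mean $w_k$, independent of the past. Thus

$$\Pr[B_1=k]=(S_N/N)\,w_k\Pi_k. \tag{10}$$

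(i) The case $N=1$ is trivial. Otherwise, choose $\alpha'>\alpha$ and $b>\max_{n<N}\beta_n$ with $r^{\alpha'}b<1$. We claim that for some $T$,

$$\frac1T\sum_{t=0}^{T-1}P^tc(y)\le b\quad\text{for all }y. \tag{11}$$

Add a stage $\infty$ at which a node never transmits. The state space becomes compact, $c$ is continuous, and $P$ preserves continuity. If (11) failed for every $T$, a weak limit point of the offending occupation measures would be an invariant law under which $c$ has mean at least $b$.

However, the set of nodes at stage $\infty$ never changes. Every invariant law is therefore a mixture of the stationary laws of networks with $0,\dots,N-1$ nodes. Under each of these, $c$ has mean less than $b$. This proves (11).

The function $h=T^{-1}\sum_{t<T}(T-1-t)P^tc$ is bounded and nonnegative. By (11), it satisfies $c+Ph-h\le b$. Write $W=W_1$ and consider

$$U=W^{\alpha'}+r^{\alpha'}W^{\alpha'-1}h(y).$$

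The first term has drift $W^{\alpha'-1}(r^{\alpha'}c(y)-1)+O(1/W)$. Node 1 is silent with probability $1-1/W$, so the second term has drift $r^{\alpha'}W^{\alpha'-1}(Ph-h)(y)+O(W^{\alpha'-2})$. Both errors are uniform in $y$. Hence, for some constants $C_1,C_2>0$,

$$\text{drift of }U\le -C_1W^{\alpha'-1}+C_2. \tag{12}$$

Summing (12) over time from a fixed state and applying Fatou's lemma gives $E[W^{\alpha'-1}]<\infty$. By (10), $\Pi_k=O(w_k^{-\alpha'})$. Minkowski's inequality then gives

$$E[X^\alpha]^{1/\alpha}\le\sum_k O\big(w_k\Pi_k^{1/\alpha}\big)<\infty.$$

(ii) Choose $b$ with $r^{-\alpha}<b<\beta_{N-1}$. Take a finite set $\mathcal Y$, containing the zero state, such that $c\,\mathbf 1_{\mathcal Y}$ has stationary mean above $b$ in the $(N-1)$-node network. Let $\mathcal Y'$ be the finite set of states obtained from $\mathcal Y$ by raising some stages by one.

Suppose that node 1 enters stage $k$ with $y\in\mathcal Y'$. Until it next transmits, $y$ evolves by $P$ for an independent geometric time, which tends to infinity in probability as $k\to\infty$. So there is a $k_0\ge1$ with the following property. For all $k\ge k_0$ and $y\in\mathcal Y'$, with probability at least $b$, that transmission collides and leaves the other nodes in $\mathcal Y'$.

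A packet enters stage $k_0$ with $y\in\mathcal Y'$ with positive probability. Hence $\Pi_k\ge Cb^k$ for some $C>0$, and $E[X^\alpha]\ge\Pi_kw_k^\alpha\to\infty$. ∎

The derivation of (12) uses only the steady states of smaller networks. By (6), these have $\beta_n<1/r$, so (12) always holds for some $\alpha'>1$. Summing it over the nodes and applying Foster's criterion proves, by induction on $N$, that the steady state exists.

### 3.3 Coupling Analysis

By (6), $\beta_n$ determines $\sigma$. To use (9), we also need to bound the collision rate $\gamma$ in terms of $\beta_n$. We will show that $\gamma$ cannot be much larger than it would be under decoupling.

#### 3.3.1 Two Tangent Inequalities

Fix $p\in(0,r^{-2}]$ and put

$$m=m(p),\qquad \theta=rp,\qquad a=\frac{\ln r}{\ln(1/\theta)},\qquad \Lambda=\frac{a(1-\theta)}{\theta}.$$

Then $\theta^a=1/r$, and the restriction $p\le r^{-2}$ says precisely that $a\le1$. Also $\Lambda\ge r-1$, because $1/\theta\ge r$ and $(t-1)/\ln t$ is increasing.

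For a probability vector $z=(z_0,z_1,\dots)$, let $T_k=\sum_{j\ge k}z_j$ and $u_k=\sum_{j\ge k}z_jr^{-j}$. Define

$$F(z)=(r-1)\sum_{k\ge1}T_k^a\,z_{k-1},\qquad H(z)=(r-1)\sum_{k\ge1}r^{k-1}T_k^a\,u_k,$$

$$M(z)=\sum_{k\ge0}z_kr^{-k}=1-(r-1)\sum_{k\ge1}r^{-k}T_k .$$

The functions $F$ and $H$ will measure how much our potential gains in collisions and loses in successes.

**Observation 3:** For every finitely supported probability vector $z$,

$$F(z)\le\Lambda m-(\Lambda-\rho)M(z), \tag{13}$$

$$H(z)\ge\rho\sum_kk\,z_kr^{-k}-\frac{\Lambda p}{1-p}\big(M(z)-m\big). \tag{14}$$

*Proof.* We first show that $F$ is concave and $H$ is convex. Let $\Phi(t)=t^{1+a}/(1+a)$, and consider its Bregman distance

$$D(s,t)=\Phi(s)-\Phi(t)-t^a(s-t)=\int_0^1\frac{a(1-\xi)(s-t)^2}{(t+\xi(s-t))^{1-a}}\,d\xi .$$

The map $(y,w)\mapsto y^2/w$ is convex and nonincreasing in $w>0$. The denominator above is concave in $(s,t)$, since $0<a\le1$. Hence $D$ is jointly convex for $s,t>0$, and by continuity for $s,t\ge0$.

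We have $T_k^az_{k-1}=\Phi(T_{k-1})-\Phi(T_k)-D(T_{k-1},T_k)$. Therefore

$$F=(r-1)\Big[\Phi(1)-\sum_{k\ge1}D(T_{k-1},T_k)\Big],$$

which is concave. For $H$, use the identities

$$u_k=(r-1)\sum_{j>k}r^{-j}(T_k-T_j),\qquad T_k^a(T_k-T_j)=D(T_j,T_k)+\Phi(T_k)-\Phi(T_j).$$

Collecting the coefficients of each $\Phi(T_k)$ gives

$$H=\frac{(r-1)^2}{r}\sum_{1\le k<j}r^{k-j}D(T_j,T_k)+(r-1)\sum_{k\ge1}r^{-k}\Phi(T_k),$$

which is convex. These rearrangements are valid whenever $T_k$ decays at least geometrically.

Now take tangents at the proxy distribution $z_k^*=(1-\theta)\theta^k$. It has

$$T_k^*=\theta^k,\qquad (T_k^*)^a=r^{-k},\qquad u_k^*=mp^k,\qquad M(z^*)=m.$$

Along the segment $z^*+t(z-z^*)$, all but finitely many terms in the definitions of $F$ and $H$ equal $(1-t)^{1+a}$ times their values at $z^*$. We may therefore differentiate term by term at $t=0$. Concavity and convexity give

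$$F(z)\le(r-1)\sum_{k\ge1}r^{-k}z_{k-1}+\Lambda(r-1)\sum_{k\ge1}r^{-k}(T_k-T_k^*),$$

$$H(z)\ge\rho\sum_{k\ge1}u_k+\frac{am}{r}(r-1)\sum_{k\ge1}r^{-k}(T_k-T_k^*).$$

The leading terms equal $\rho M(z)$ and $\rho\sum_kkz_kr^{-k}$, respectively. Moreover, $(r-1)\sum_{k\ge1}r^{-k}(T_k-T_k^*)=m-M(z)$ and $am/r=\Lambda p/(1-p)$. This proves (13) and (14). ∎

#### 3.3.2 Rank-Weighted Potential

Consider the $n$-node network and write $\beta=\beta_n$. Let $R_k$ be the number of nodes at stage $k$ or higher, and define

$$V=\sum_{k\ge1}(w_k-w_{k-1})\sum_{j=1}^{R_k}\Big(\frac{j}{n+1}\Big)^a .$$

Up to an additive constant, $V$ is the sum of the windows, with the $j$-th largest weighted by $(j/(n+1))^a$. Its absolute increment is at most the sum of the absolute increments of the $W_i$. By Section 2.2, its mean loss in successes equals its mean gain in collisions.

In estimating each of these, we add one fictitious node to the empirical distribution. This node does not take part in the protocol.

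**Successes**

Let $z$ be the empirical distribution of the $n$ stages together with a fictitious node at stage 0. Then $T_k=R_k/(n+1)$ for $k\ge1$.

A success of node $i$ has probability $s_i\ge I/W_i$, and it lowers $V$ by $\sum_{k=1}^{B_i}(w_k-w_{k-1})T_k^a$. Given the state, the expected loss is therefore at least

$$I\sum_i\sum_{k=1}^{B_i}(r-1)r^{k-1-B_i}T_k^a=(n+1)\,I\,H(z).$$

By (3), $Ir^{-B_i}=r_0s_i(1-q_i)$. Together with (7), this gives

$$E[Ir^{-B_i}]\le\sigma,\qquad E[IB_ir^{-B_i}]\ge(1-1/r_0)\gamma.$$

Also $(n+1)M(z)=1+\sum_ir^{-B_i}$. Applying (14), we obtain

$$\text{mean loss}\ \ge\ \rho\Big(1-\frac1{r_0}\Big)n\gamma-\frac{\Lambda p}{1-p}\Big[n\sigma+(1-\beta)-(n+1)m(1-\beta)\Big]. \tag{15}$$

**Collisions**

Let $A$ be the set of transmitters, and let $A_i$ be the number of nodes in $A\setminus\{i\}$ at stage $B_i$. Put

$$\zeta_i=\mathbf 1\{A\setminus\{i\}\ne\emptyset\}\Big(\frac{R_{B_i+1}+A_i+1}{n+1}\Big)^a .$$

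Moving the colliding nodes up one at a time shows that $V$ gains at most $(r-1)\sum_{i\in A}W_i\zeta_i$. Given the state, $\zeta_i$ is independent of whether $i$ transmits. Since $W_iq_i=1\le v(1-q_i)$, we may pass from the transmitting nodes to the silent ones:

$$\text{mean gain}\ \le\ (r-1)\sum_iE[\zeta_i]\ \le\ v\,(r-1)\,E\Big[\sum_{i\notin A}\zeta_i\Big].$$

If $A=\emptyset$, the last sum is zero. Otherwise, form an empirical distribution $z^A$ of $n+1$ points as follows. Keep the silent nodes where they are, raise the nodes of $A$ by one stage, and place a fictitious node above all of them.

For $i\notin A$, the number $\zeta_i$ is the $a$-th power of the mass of $z^A$ above stage $B_i$. By (13) and $\Lambda\ge\rho$,

$$(r-1)\sum_{i\notin A}\zeta_i\le(n+1)F(z^A)\le(n+1)\Lambda m-(\Lambda-\rho)\sum_{i\notin A}r^{-B_i}.$$

Given the state, the event $\{i\notin A,\ A\ne\emptyset\}$ has probability $(1-q_i)c_i\ge c_i/v$. Also $E[r^{-B_i}c_i]=\gamma$ and $\Pr[A\neq\emptyset]=\beta$. Hence

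$$\text{mean gain}\ \le\ (n+1)v\Lambda m\beta-(\Lambda-\rho)n\gamma. \tag{16}$$

**Balance**

Let $\varepsilon=1/(rr_0)$. Since $\Lambda\ge r-1$, we have $\rho/r_0\le\varepsilon\Lambda$. Combining (15) and (16) and dividing by $\Lambda$ gives, for every $p\in(0,r^{-2}]$,

$$(1-\varepsilon)\,n\gamma\le\frac{p}{1-p}(n\sigma+1-\beta)+(n+1)\,m\Big[\frac\beta x+\frac{\beta-p}{1-p}\Big]. \tag{17}$$

If $p=\beta$ and both $n$ and $r_0$ are large, the leading terms of (17) read $\gamma\le\sigma\beta/(1-\beta)$. This is one side of the equality that the proxy system assumes.

#### 3.3.3 Upper Bound on the Busy Probability

Define

$$\hat f(\beta)=\frac{g(\beta)}{m(\min\{\beta,r^{-2}\})}.$$

This function is increasing, and it agrees with $f$ on $[0,r^{-2}]$.

**Observation 4:** For every $n\ge1$, $\ n\ge(K-\delta_r)\hat f(\beta_n)$.

*Proof.* We may assume $K>\delta_r$. Take $p=\min\{\beta,r^{-2}\}$ and $m=m(p)$.

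First suppose that $n=1$ and $\beta>r^{-2}$. Then $\beta=1/r_0$, so $r_0<r^2$. The claim follows from

$$Kg(\beta)\le\frac{r_0-r}{r_0-1}\le\frac r{r+1}=m.$$

In all other cases, substitute (6) for $\sigma$ in (17). We obtain $n(\sigma+\gamma)\le\Psi(\beta)$, where $\Psi$ is the affine function

$$\Psi(t)=\frac{nr_0(1-rt)}K+\frac1{1-\varepsilon}\left\{\frac p{1-p}\Big[\frac{nr_0(1-rt)}K+1-t\Big]+(n+1)m\Big[\frac tx+\frac{t-p}{1-p}\Big]\right\}.$$

We claim that $\Psi(\beta)\le\Psi(p)$. This needs proof only when $\beta>p=r^{-2}$ and $n\ge2$. The slope satisfies

$$(1-\varepsilon)(1-p)\Psi'=-\frac{nrr_0}{K}\big(1-\varepsilon(1-p)\big)-p+(n+1)m\Big(1+\frac{1-p}x\Big).$$

Here $r_0/K\ge v$ and $\varepsilon(1-p)\le p(1-p)\le1/4$, so the first term is at most $-\frac34nrv$. Also $m=r/(r+1)\le r/2$ and $n+1\le3n/2$, so the last term is at most $\frac34nrv$. Thus $\Psi'\le0$, as required.

Put $Q=nm/K$. We have $1/(1-\varepsilon)\le1+1/(rx)\le v$, as well as $vK\le r_0$ and $m\le1$. Hence

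$$\Psi(p)=(1-p)r_0Q+\frac p{1-\varepsilon}\Big[r_0Q+\frac{KQ}x+1+\frac mx\Big]\le r_0Q\Big[1+\frac{(1+1/r)p}x\Big]+pv^2 .$$

By (9) and (5),

$$g(\beta)\le\ell\,\Psi(p)\le\Big(1+\frac1{2x}\Big)\left\{Q\Big[1+\frac{(1+1/r)p}x\Big]+p\Big(\frac1x+\frac1{x^2}\Big)\right\}. \tag{18}$$

By (4), $p\le(1-p/2)g(p)\le(1-p/2)g(\beta)$. So (18) implies

$$\frac{Q}{g(\beta)}\Big[1+\frac{(1+1/r)p}x\Big]\ge1-\frac{3-p}{2x}-\frac1{x^2}.$$

Since $(1-y)/(1+t)\ge1-y-t$ for $y,t\ge0$, we conclude that

$$\frac n{\hat f(\beta)}=\frac{KQ}{g(\beta)}\ge K-K\Big(\frac dx+\frac1{x^2}\Big),\qquad d=\frac32+\Big(\frac12+\frac1r\Big)p .$$

If $r\ge2$, then $d\le7/4$ and $K\le x-1$. The subtracted term is then at most $d-(d-1)/x\le7/4$. If $r<2$, then $d<3$ and $x>K>7/2$. The subtracted term is then at most $d+1/x<7/2$. ∎

## 4. Starvation

### 4.1 Threshold in the Real System

We can now eliminate the unknown busy probabilities.

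**Theorem 1:** Consider the saturated real system in steady state, with $r_0>r>1$, and let $\alpha\ge2$. Then

$$E[X^\alpha]<\infty\quad\text{if}\quad N<1+(r_0-r-\delta_r)\,f(r^{-\alpha}), \tag{19}$$

$$E[X^\alpha]=\infty\quad\text{if}\quad N\ge1+(r_0-r+\tfrac12)\,f(r^{-\alpha}). \tag{20}$$

In particular, the network is non-starved if $N<N_-$ and starved if $N\ge N_+$. If $r\ge2$, then for each $r_0$ and $\alpha$ at most one integer $N$ satisfies neither (19) nor (20).

*Proof.* Assume the condition in (19), so that $K>\delta_r$. Suppose that some $n\le N-1$ had $\beta_n\ge r^{-\alpha}$. Observation 4 would give $n\ge(K-\delta_r)f(r^{-\alpha})>N-1$, a contradiction. Hence Observation 2(i) applies.

Next assume the condition in (20), so that $N\ge2$. Observation 1 gives $f(\beta_{N-1})>f(r^{-\alpha})$. Hence Observation 2(ii) applies.

For $r\ge2$, the two bounds differ by

$$\tfrac94f(r^{-\alpha})\le\tfrac94(1+1/r)G\le\tfrac{27}{8}\ln\tfrac43<0.971,$$

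since $(1+1/r)G$ decreases with $r$. ∎

### 4.2 Comparison with the Proxy System

Put $y=r/((r+1)r_0)$, which is less than $1/2$. By (4),

$$\frac1y-\frac23<\frac1y-\frac1{2-y}\le\frac1{g(y)}\le\frac1y-\frac12 .$$

Since $N_s^*=1+G/g(y)$, comparison with (2) gives

$$\Big(r-\frac23\Big)G\ <\ N_s^*-N_+\ <\ N_s^*-N_-\ \le\ \Big(r+\frac12+\delta_r+\frac{\delta_r}r\Big)G. \tag{21}$$

The left inequality shows that (1) cannot be relaxed for any $r_0>r>1$. The right inequality shows that (1) becomes a true guarantee after subtracting a margin that does not depend on $r_0$. Both sides are of order $rG$. The right side decreases with $r$ and is below $1.48$ at $r=2$. So for $r\ge2$, every $N\le N_s^*-1.5$ is non-starved.

Table 1 gives some values. In each row, the largest network that (1) admits is in fact starved.

**Table 1.** Proven bounds and the proxy prediction.

| $(r_0,r)$ | $N_-$ | $N_+$ | $N_s^*$ |
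|---|---|---|---|
| (10, 2) | 3.70 | 4.67 | 5.17 |
| (100, 2) | 42.53 | 43.51 | 44.01 |
| (1000, 2) | 430.90 | 431.88 | 432.38 |
| (10, 1.2) | 12.52 | 21.21 | 22.14 |
| (100, 1.2) | 208.15 | 216.84 | 217.77 |

For small $r$, the first inequality in (18) is sharper than the closed form. At $(r_0,r)=(10,1.2)$, it shows that $\beta_n\ge r^{-2}$ requires $0.705n+0.804\ge11.25$, and hence $n\ge15$. By Observation 2(i), the 15-node network is non-starved. By (20), the 30-node network is starved. Both conclusions agree with the simulations in [1].

## 5. Throughput of Non-Starved Networks

The same bounds determine the throughput whenever starvation is absent.

**Theorem 2:** Consider a non-starved saturated real system with $N$ nodes and $r_0>r>1$.

(i) Let $p_o$ solve the proxy equation $f(p_o)=N/r_0$. Then

$$|\beta_N-p_o|+|S_N-\eta(p_o)|\le C_r/N,$$

where $C_r$ depends only on $r$.

(ii) $S_N\le e^{-1}+C/N$, where $C$ is an absolute constant.

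*Proof.* (i) Implied constants here depend only on $r$. By Theorem 1, $N<1+(K+\frac12)f(r^{-2})$, so $N=O(r_0)$. It therefore suffices to obtain errors $O(1/r_0)$, and we may assume that $r_0$ is large.

Both $f$ and $\hat f$ have slope at least 1. By Observation 4,

$$\hat f(\beta_N)\le\frac N{K-\delta_r}\le f(r^{-2})+O(1/r_0).$$

Thus $\beta_N\le r^{-2}+O(1/r_0)$, and consequently $f(\beta_N)=\hat f(\beta_N)+O(1/r_0)$. Observations 1 and 4 now give $f(\beta_N)=N/r_0+O(1/r_0)$, so $\beta_N=p_o+O(1/r_0)$. Finally, by (6),

$$S_N=\frac NK(1-r\beta_N)=f(p_o)(1-rp_o)+O(1/r_0)=\eta(p_o)+O(1/r_0).$$

(ii) We may assume that $N$ exceeds a suitable absolute constant. Observation 2(ii) gives $\beta_{N-1}\le r^{-2}$. By (6) for $N-1$ nodes, $(N-1)\rho\le KS_{N-1}\le K$. By (6) for $N$ nodes,

$$1-\beta_N=\rho+\frac{KS_N}{rN}\le\frac{3x}N .$$

Recall that $\eta(1-u)=u\ln(1/u)$, which increases on $(0,e^{-1}]$ and never exceeds $e^{-1}$. We apply (8) in three cases.

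- If $x\ge N/100$, then (5) gives $S_N\le(1+50/N)e^{-1}$.
- If $1\le x<N/100$, then $S_N\le1.5\times0.03\ln(1/0.03)<e^{-1}$.
- If $x<1$, then $\ell\ge\max\{\ln2,\ln(1/x)\}$. Hence $S_N\le\frac3{N\ell}\ln\frac N{3x}\le\frac3N(1+\log_2N)<e^{-1}$. ∎

Part (ii) covers tunings in which $r$ and $r_0$ approach 1 as $N$ grows. In a large saturated network, any fixed gain over $e^{-1}$, such as that reported in [10], therefore comes with starvation.

## 6. Conclusions

We have bounded the starvation threshold of the saturated slotted Aloha network, for all $r_0>r>1$, without a decoupling approximation. The real network starves from $N_+<N_s^*$ onward, and it is non-starved below $N_-$. The gap between these bounds does not depend on $r_0$, and it is less than one node for $r\ge2$. For fixed $r$, the proxy system also gives the throughput of every non-starved network to within $O(1/N)$.

The results have three limits. First, for $r<2$ the undecided range is wider, about nine nodes at $r=1.2$, and it grows logarithmically as $r\to1$. Second, the convexity behind Observation 3 requires $p\le r^{-2}$, so we do not prove (19) for moments of order below two. Third, we treat only saturated nodes, and make no claim about queuing delay under Poisson arrivals.

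## References

[1] S. C. Liew, Y. J. Zhang, and D. R. Chen, "Bounded mean-delay throughput and non-starvation conditions in Aloha network," arXiv:0801.4054, 2008.

[2] G. Bianchi, "Performance analysis of the IEEE 802.11 distributed coordination function," *IEEE J. Sel. Areas Commun.*, vol. 18, 2000.

[3] B.-J. Kwak, N.-O. Song, and L. E. Miller, "Performance analysis of exponential backoff," *IEEE/ACM Trans. Netw.*, vol. 13, 2005.

[4] Y. Yang and T.-S. P. Yum, "Delay distributions of slotted ALOHA and CSMA," *IEEE Trans. Commun.*, vol. 51, 2003.

[5] J. Cho and Y. Jiang, "Fundamentals of the backoff process in 802.11: Dichotomy of the aggregation," arXiv:0904.4155.

[6] C. Bordenave, D. McDonald, and A. Proutière, "A particle system in interaction with a rapidly varying environment: Mean field limits and applications," *Netw. Heterog. Media*, vol. 5, 2010.

[7] J. Cho, J.-Y. Le Boudec, and Y. Jiang, "On the asymptotic validity of the decoupling assumption for analyzing 802.11 MAC protocol," arXiv:1106.6328.

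[8] N. Gast, "Expected values estimated via mean-field approximation are 1/N-accurate," *Proc. ACM Meas. Anal. Comput. Syst.*, vol. 1, 2017.

[9] L. Barletta and F. Borgonovo, "Stability and instability conditions for slotted Aloha with exponential backoff," arXiv:1702.00991, 2017.

[10] L. Barletta, F. Borgonovo, and I. Filippini, "The throughput and access delay of slotted-Aloha with exponential backoff," *IEEE/ACM Trans. Netw.*, vol. 26, 2018. See also their "The access delay of Aloha with exponential back-off strategies," 2016.

[11] R. Combes, F. Mathieu, and T. Bonald, "Exponential backoff: Meta-stability and implicit admission control," arXiv:2609.37073, 2026.

[12] J. Håstad, T. Leighton, and B. Rogoff, "Analysis of backoff protocols for multiple access channels," *SIAM J. Comput.*, vol. 25, 1996.

[13] H. H. Bauschke and J. M. Borwein, "Joint and separate convexity of the Bregman distance," in *Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications*, Elsevier, 2001.
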